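# The Limits of Approximate Graphs for Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, a learner has to anticipate how individuals will change their features, and it rarely knows their options exactly. Lechner and Urner (2022) proved that every VC class $\mathcal H$ is learnable under the strategic loss when the manipulation graph is known. They also proved that a surrogate graph at small $\mathcal H$-$P_{\mathcal X}$-distance from the true graph approximately preserves the loss of each hypothesis in $\mathcal H$. We show that these two guarantees cannot be combined. For a class of VC-dimension one, every learner can be forced to expected loss arbitrarily close to $1/2$, at every sample size and in the realizable case, by a surrogate at distance exactly zero. The same holds for unit squares in the plane.

We then determine how much stronger the distance has to be. For VC-dimension $d$, closeness on intersections of $2^d$ hypotheses suffices for agnostic learning, while distance zero on all Boolean combinations of $2^d-1$ hypotheses does not suffice even for realizable learning. Lastly, we characterize by forbidden configurations the classes whose subclasses can all be learned, with a common sample bound, from an approximate graph.

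## 1 Introduction

An institution that publishes a decision rule should expect people to adapt to it. A lender, for example, needs to know which changes to an application are within an applicant's reach. These options can be recorded in a *manipulation graph* (Zhang and Conitzer 2021). In practice the graph will come from expert judgment or from earlier data, so the institution trains with one graph and is evaluated with another.

Lechner and Urner (2022) introduced the *strategic loss* and proved two results that appear to address this situation. Their Theorem 5 states that every class $\mathcal H$ of finite VC-dimension is learnable under any known graph. Their Theorem 6 bounds the true loss of any $h\in\mathcal H$ in terms of its surrogate loss and the $\mathcal H$-$P_{\mathcal X}$-distance between the two graphs. They then adopt this distance as the objective for learning a graph.

However, the first result needs an improper learner, while the second covers only members of $\mathcal H$. It is natural to hope that a better learner closes this gap. Failing that, one might hope that comparing the graphs on pairs of hypotheses is enough, as it is for distributions in domain adaptation (Ben-David et al. 2010).

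In this work, we show that both hopes fail. The graphs have to be compared on combinations of $2^d$ hypotheses, where $d$ is the VC-dimension, and this number is exact. Below it, the surrogate can pass every comparison perfectly while no learner beats random guessing.

### 1.1 Related work

Several studies treat unknown manipulations by giving the learner additional feedback. Lechner, Urner and Ben-David (2023) use data from earlier rounds of deployment, and Montasser, Hanneke and Srebro (2021) use attack oracles. Cohen et al. (2024) study a different loss on graphs of bounded degree, and count a graph as wrong at a point whenever any part of its neighborhood is wrong. Lechner, Pathak and Urner (2023) assume that the perturbation type lies in a known class. To our knowledge, it has not been determined whether a small $\mathcal H$-$P_{\mathcal X}$-distance suffices for learning.

For known perturbation sets, Montasser, Hanneke and Srebro (2019) showed that VC classes are robustly learnable, though in general only improperly. Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained sample complexity linear in $d$. In the realizable case, at constant confidence, Montasser's learner takes a majority of $O(d^*)$ hypotheses, where $d^*<2^{d+1}$ is the dual VC-dimension.

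The closest construction to ours is Montasser's (2026) lower bound of $d^*$ calls to a robust ERM oracle. It uses points indexed by sets of at most $2^d-1$ hypotheses, and perturbation sets made of the points whose index avoids a random set containing the target. We use the same device. That bound concerns learners with restricted access to the class. Ours holds for learners that know the class and may compute and output anything. It comes from an additional edge that these points mask, and we conceal the endpoint of that edge with Shamir's (1979) secret sharing.

Our upper bounds start from the minimax and compression arguments of Moran and Yehudayoff (2016) and Montasser, Hanneke and Srebro (2019). The step that reduces a mixture to $2^d$ hypotheses is in the spirit of the fractional Helly theorems of Matoušek (2004) and Chernikov and Jiang (2026). The count behind $2^d$ also appears in the extremal problem for Venn diagrams (Keevash et al. 2019). One of our learners falls back on the closure algorithm (Natarajan 1987), which we analyze by the leave-one-out method (Haussler, Littlestone and Warmuth 1994).

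### 1.2 Overview on contributions

**Non-learnability at distance zero.** For each $d\ge1$, we construct a class of VC-dimension $d$ that cannot be learned from a surrogate at distance zero on all Boolean combinations of $2^d-1$ hypotheses (Theorem 1). For the original distance, unit squares are already a counterexample (Theorem 2).

**The exact threshold.** If the surrogate is within distance $\alpha$ on intersections of $2^d$ hypotheses, then excess loss $2\alpha+\epsilon$ is achievable (Theorem 3). The factor $2$ is optimal (Observation 1).

**The only obstructions.** At every order of the distance, one forbidden configuration decides uniform agnostic learnability of all subclasses. A second one decides the realizable case (Theorems 4 and 5).

The proofs are collected in the appendix.

## 2 Setup

### 2.1 Basic Notions

We identify a classifier with the set $f\subseteq\mathcal X$ of points it accepts. Hypothesis classes are nonempty. For a directed graph $\to$ on $\mathcal X$, let $B_\to[x]=\{x\}\cup\{x':x\to x'\}$. We say that $x$ *reaches* $f$ if $B_\to[x]\cap f\neq\emptyset$. The strategic loss of Lechner and Urner can then be written as
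$$\ell^\to(f,x,1)=\mathbf 1[x\notin f],\qquad \ell^\to(f,x,0)=\mathbf 1[x\text{ reaches }f].$$

For a distribution $P$ on $\mathcal X\times\{0,1\}$, let $\mathcal L^\to_P(f)$ be the expected loss, and let $\mathrm{opt}(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P^\to(h)$. An *instance* is a pair $(\to,P)$. It is *realizable* if some $h\in\mathcal H$ has loss zero. We make the usual measurability assumptions on classes and learners.

### 2.2 Learning from a Surrogate Graph

The learner knows $\mathcal H$ and a surrogate graph $\leadsto$, and receives a sample $S\sim P^n$. It may be randomized and improper. Its output is evaluated by $\mathcal L_P^\to$ for the unknown true graph $\to$.

**Definition 1.** For a family $\mathcal F$ of classifiers, let
$$d_{\mathcal F,P_{\mathcal X}}(\to,\leadsto)=\sup_{f\in\mathcal F}\ \Pr_{x\sim P_{\mathcal X}}[x\text{ reaches }f\text{ in exactly one of the two graphs}].$$
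We write $\Delta_k(\mathcal H)$ for this distance when $\mathcal F$ is the family $\mathcal H^{\cap k}$ of intersections $h_1\cap\dots\cap h_k$ of members of $\mathcal H$, with repetitions allowed. We write $\Delta_k^{\rm bool}(\mathcal H)$ when $\mathcal F$ consists of all Boolean combinations of $k$ members. We call $k$ the *order* of the distance.

The quantity $\Delta_1(\mathcal H)$ is exactly the $\mathcal H$-$P_{\mathcal X}$-distance of Lechner and Urner. Clearly $\Delta_k\le\Delta_k^{\rm bool}$. Our upper bounds use $\Delta_k$ and our lower bounds use $\Delta_k^{\rm bool}$, so each holds for both distances. The definition immediately gives
$$|\mathcal L_P^\to(f)-\mathcal L_P^\leadsto(f)|\le d_{\mathcal F,P_{\mathcal X}}(\to,\leadsto)\qquad\text{for all }f\in\mathcal F.\tag{1}$$

## 3 Non-Learnability with an Approximate Manipulation Graph

### 3.1 Warm up: The Price of a Positive Distance

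Suppose that $\mathcal H$ is properly learnable under the surrogate. Two applications of (1) then give loss at most $\mathrm{opt}(\mathcal H)+2\Delta_1(\mathcal H)+\epsilon$. We first note that the factor $2$ cannot be improved, however strong the distance is.

**Observation 1.** *For all $\alpha\in(0,1/4]$ and $\epsilon>0$, there are a class $\mathcal H$ of VC-dimension one, a surrogate and a distribution with the following property. For every learner and sample size, some true graph is within distance $\alpha$ with respect to all classifiers, and the learner's expected loss is at least $\mathrm{opt}(\mathcal H)+2\alpha-\epsilon$.*

### 3.2 Failure at Distance Zero

We now show that, without proper learnability, the guarantee can disappear altogether.

**Theorem 1.** *For every $k\ge1$ there are a class $\mathcal H_k$ of VC-dimension $\lfloor\log_2k\rfloor+1$ and a surrogate $\leadsto$ with the following property. For every learner $\mathcal A$, every $n$ and every $\epsilon>0$, there is an instance $(\to,P)$ such that*

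1. *$\to$ arises from $\leadsto$ by adding at most one outgoing edge per vertex;*
2. *some $h\in\mathcal H_k$ has loss zero under both graphs;*
3. *$\Delta_k^{\rm bool}(\mathcal H_k)=0$;*
4. *$\mathbb E_{S\sim P^n}\,\mathcal L_P^\to(\mathcal A(S))\ge 1/2-\epsilon$.*

The constant $1/2$ is optimal, since a fair coin flip between accepting everyone and rejecting everyone attains it.

In the construction, the positive individuals are spread over many points $a_j$, omitting one point $a_i$. In the true graph, every negative individual can move to $a_i$. A successful learner must therefore accept most of the $a_j$ and reject $a_i$.

The surrogate lacks the edges to $a_i$. This is invisible to any $k$ fixed hypotheses, because almost every negative individual can already reach a point that those hypotheses label exactly as they label $a_i$. The negative examples could still reveal $i$, so we arrange for them to be shares of the secret $i$.

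The phenomenon also occurs for a familiar geometric class.

**Theorem 2.** *Let $\mathcal H$ be the class of all closed unit squares in $\mathbb R^2$, in any position and orientation. There is a surrogate on $\mathbb R^2$ such that, for every learner, $n$ and $\epsilon>0$, some instance satisfies conclusions 1–4 of Theorem 1 for $\mathcal H$ with $k=1$.*

## 4 A Sufficient Condition for Learnability

For $k=2^d-1$, the class $\mathcal H_k$ has VC-dimension $d$. We next show that one more hypothesis in the distance is always enough.

**Theorem 3.** *Let $\mathcal H$ have VC-dimension at most $d$, where $d\geq 1$, and let $k=2^d$. For every surrogate there is a learner with outputs in $\mathcal H^{\cap k}$ such that, for every instance, given $2n\ge4$ examples, its output $\hat f$ satisfies with probability at least $1-\delta$*
$$\mathcal L_P^\to(\hat f)\le \mathrm{opt}(\mathcal H)+2\Delta_k(\mathcal H)+O\!\left(\sqrt{\frac{d^3\,4^d\log n+\log(1/\delta)}{n}}\right).$$

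The learner does not need to know the distance. Together with Theorem 1, this determines the threshold.

**Corollary 1.** *A surrogate at order-$k$ distance zero suffices for learning every class of VC-dimension $d\ge 1$ if and only if $k\ge2^d$. This holds for either distance, and in both the realizable and the agnostic case.*

The same number measures how improper a learner must be when the graph is known. Taking $\leadsto$ equal to $\to$ in Theorem 3 shows that a unanimous vote of $2^d$ hypotheses always suffices. Conversely, in Theorem 1 with $k=2^d-1$, every Boolean combination of $k$ hypotheses has the same loss under both graphs. A learner restricted to such outputs therefore fails even when it is evaluated with the known graph $\leadsto$.

## 5 Characterizing Learnability from an Approximate Graph

A particular class may need an order far below $2^d$. We now show that the configuration behind Theorem 1 is the only obstruction in the realizable case, and that a simpler one plays this role in the agnostic case.

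**Definition 2.** A family $(h_u)_{u\in\Lambda}$ is *$k$-separated* if, for every nonempty $T\subseteq\Lambda$ with $|T|\le k$, there is a point $z_T$ that lies in $h_u$ exactly when $u\in T$.

- A *$(k,N)$-fan* is a $k$-separated family of $N$ hypotheses that have a common point.
- A *$(k,N)$-trap* is a $k$-separated family $(h_{i,j})_{i,j\in[N]}$ together with points $a_1,\dots,a_N$ such that $a_r\in h_{i,j}$ exactly when $r\ne i$.

Enlarging a class strengthens the promise that $\Delta_k$ is small, so a hard subclass need not make the whole class hard. We therefore characterize learnability of all subclasses with a common sample size.

**Theorem 4 (Agnostic case).** *Let $\mathcal H$ have finite VC-dimension and contain $\emptyset$, and let $k\ge1$.*

*(i) Suppose that for some $N$ there is no $(k,N)$-fan in $\mathcal H$. Then for each $\epsilon>0$ there is a sample size at which, for every $\mathcal H'\subseteq\mathcal H$ and every surrogate, some learner has expected loss at most $\mathrm{opt}(\mathcal H')+2\Delta_k(\mathcal H')+\epsilon$ on all instances.*

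*(ii) Otherwise, for all $\alpha,\epsilon>0$ and every sample size, there are a finite $\mathcal H'\subseteq\mathcal H$ and a surrogate such that every learner has expected loss at least $\mathrm{opt}(\mathcal H')+1/6-\epsilon$ on some instance with $\Delta^{\rm bool}_k(\mathcal H')\le\alpha$.*

**Theorem 5 (Realizable case).** *Let $\mathcal H$ have finite VC-dimension, and let $k\ge1$.*

*(i) Suppose that for some $N$ there is no $(k,N)$-trap in $\mathcal H$. Then for each $\epsilon>0$ there is a sample size at which, for every $\mathcal H'\subseteq\mathcal H$, every surrogate and every $\alpha\ge0$, some learner has expected loss at most $(N+1)\alpha+\epsilon$ on all $\mathcal H'$-realizable instances with $\Delta_k(\mathcal H')\le\alpha$.*

*(ii) Otherwise, for all $\alpha,\epsilon>0$ and every sample size, there are a finite $\mathcal H'\subseteq\mathcal H$ and a surrogate such that every learner has expected loss at least $1/2-\epsilon$ on some $\mathcal H'$-realizable instance with $\Delta^{\rm bool}_k(\mathcal H')\le\alpha$.*

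The two conditions are different. The class $\{\emptyset\}\cup\{\{0,j\}:j=1,2,\dots\}$ contains $(1,N)$-fans for all $N$. It contains no $(1,4)$-trap, because its members have at most two elements.

## 6 Conclusion

We showed that a surrogate graph can give the exact loss of every hypothesis in a class and still be useless for learning that class. A distance that supports learning for all classes of VC-dimension $d$ must have order at least $2^d$, and intersections of that order suffice.

Two questions remain open. The sample bound in Theorem 3 is exponential in $d$, and we do not know whether this is necessary at order $2^d$. We also do not have a characterization for a single class considered without its subclasses.

## Appendix A: Statistical Learning Theory Basics

Besides Hoeffding's inequality and the minimax theorem for finite games, we use three standard facts. Let $\mathcal H$ have VC-dimension at most $d$, where $d\ge1$.

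**Sauer's lemma.** The class has at most $(n+1)^d$ traces on any $n$ points.

**Uniform convergence** (Vapnik and Chervonenkis 1971). Suppose a family of events has at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta$, all frequencies in an i.i.d. sample of size $n$ are within $O(\sqrt{\log(2\Pi/\delta)/n})$ of their probabilities.

**Nets** (Haussler and Welzl 1987). For $\beta\in(0,1/2]$ there is an integer $m(d,\beta)=O((d/\beta)\log(1/\beta))$ with the following property. For every distribution $\nu$ on a finite set $U_0$, some subset of $U_0$ of size at most $m(d,\beta)$ meets every $h\in\mathcal H$ with $\nu(h)>\beta$.

## Appendix B: Proofs

### B.1 Proofs for Section 3

**Proof of Observation 1.** Take $M\ge\max\{2,1/\epsilon\}$, the domain $\{a_1,\dots,a_M,w,w'\}$, and the hypotheses $h_i=\{a_j:j\ne i\}$. Let $P$ put mass $\alpha$ on each of $(w,0)$ and $(w',0)$, and spread the rest evenly over the examples $(a_j,1)$. The surrogate has the edges $w\leadsto a_j$ for all $j$. The graph $\to_i$ has only the edges from $w$ and $w'$ to $a_i$. Under it, $h_i$ has loss at most $1/M$.

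Fix a classifier $f$. If $a_i\in f$, the graphs can disagree about reaching $f$ only at $w'$. If $a_i\notin f$, they can disagree only at $w$. The distance is thus at most $\alpha$.

If $f$ contains a fraction $\rho$ of the points $a_j$, its loss averaged over $i$ is at least $(1-2\alpha)(1-\rho)+2\alpha\rho\ge2\alpha$. The learner's input does not depend on $i$, so some $i$ proves the claim. ∎

The main lower bounds use distinct points $a_i$ for $i\in I$ and $w_{t,s}$ for $t\in E$, $s\in\mathbb K$, in one of two settings:

- **Real:** $\mathbb K=\mathbb R$, $I=[M]$ with $M\ge2$, and $E=[1,2]$.
- **Finite:** $\mathbb K=I=\mathbb F_p$ for a prime $p$, $M=p$, and $E=\mathbb F_p\setminus\{0\}$.

For a polynomial $q$ over $\mathbb K$ with $q(0)\in I$, define $P_q$ as follows. With probability $1/2$ it draws $(a_j,1)$, with $j$ uniform in $I\setminus\{q(0)\}$. Otherwise it draws $(w_{t,q(t)},0)$, with $t$ uniform in $E$.

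**Lemma 1.** *For each $i\in I$, let $\to_i$ contain the edges from all $w_{t,s}$ to $a_i$. For every learner, $n\geq1$ and $\tau>0$, there is a polynomial $q$ of degree at most $n$, with $i=q(0)\in I$, such that*
$$\mathbb E_{S\sim P_q^n}\,\mathcal L_{P_q}^{\to_i}(\mathcal A(S))\ge\frac12-\frac{n+1}{M}-\tau .$$

**Proof.** Draw $i$ uniformly from $I$ and put $q(t)=i+\sum_{r=1}^nc_rt^r$, with independent coefficients. In the finite setting the $c_r$ are uniform. In the real setting they are centered Gaussians with standard deviation $R$.

Generate $S$ from $n$ positive examples, $n$ pairs $(t_j,q(t_j))$, and $n$ fair coins that select between them. Define a reference sample $S^0$ by two changes: draw the positive indices from all of $I$, and replace each $q(t_j)$ by $q(t_j)-i$. Then $S^0$ is independent of $i$.

Given $i$, the first change alters the law by at most $n/M$ in total variation. For the second change, condition on $t_1,\dots,t_n$.

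- In the finite setting, the values of $q-i$ at up to $n$ distinct nonzero points are independent and uniform, by interpolation. Adding $i$ does not alter their law.
- In the real setting, the matrix $W=(t_j^r)_{j,r\in[n]}$ is almost surely invertible. The two vectors of values are $W(c+iW^{-1}\mathbf 1)$ and $Wc$. Their total variation distance is at most $\min\{1,M\|W^{-1}\mathbf 1\|_2/R\}$. By dominated convergence, its expectation over the $t_j$ is at most $\tau$ for large $R$.

Thus $(i,S)$ and $(i,S^0)$ are within total variation distance $n/M+\tau$.

For a classifier $f$, let $G=\{j\in I:a_j\in f\}$ and
$$\lambda(i,f)=\tfrac12\big(\mathbf 1[i\in G]+1-|G|/M\big)\in[0,1].$$
If $i\in G$, every negative example reaches $f$. In all cases, $f$ rejects at least a fraction $(M-|G|-1)/M$ of the positive examples. Its loss is therefore at least $\lambda(i,f)-1/(2M)$.

By independence, $\mathbb E\,\lambda(i,\mathcal A(S^0))=1/2$. Hence $\mathbb E\,\lambda(i,\mathcal A(S))\ge1/2-n/M-\tau$. Averaging over $q$ finishes the proof. ∎

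**Proof of Theorem 1.** Let $\mathcal Q$ be the set of real polynomials whose constant term is a positive integer. The domain consists of the following distinct points:

- $a_i$, for each positive integer $i$;
- $w_{t,s}$, for $t\in[1,2]$ and $s\in\mathbb R$;
- $z_T$, for each nonempty $T\subseteq\mathcal Q$ with $|T|\le k$.

This is a standard Borel space, so it can be identified with $\mathbb R$. Let $\mathcal H_k=\{h_q:q\in\mathcal Q\}$, where
$$h_q=\{a_j:j\ne q(0)\}\cup\{z_T:q\in T\}.$$
The only edges of the surrogate are given by
$$w_{t,s}\leadsto z_T\iff q'(t)\neq s\ \text{ for all }q'\in T.\tag{2}$$
The graph $\to_i$ adds the edges from all $w_{t,s}$ to $a_i$. We use the instances $(\to_i,P_q)$ with $i=q(0)$, so conclusion 1 holds.

*VC-dimension.* No hypothesis accepts a point $w_{t,s}$, and none rejects two of the points $a_j$. A shattered set of size $r\ge2$ therefore contains some $z_T$. That point must lie in at least $2^{r-1}$ hypotheses, so $2^{r-1}\le k$.

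Conversely, suppose $2^{r-1}\le k$. Choose distinct $q_Y\in\mathcal Q$ for all $Y\subseteq[r]$, and put $T_j=\{q_Y:j\in Y\}$. Then $z_{T_1},\dots,z_{T_r}$ are shattered. The VC-dimension is thus $\lfloor\log_2k\rfloor+1$.

*Realizability.* The hypothesis $h_q$ accepts all positive examples of $P_q$. It contains neither $w_{t,q(t)}$ nor $a_i$. By (2), it contains no surrogate neighbor of $w_{t,q(t)}$. This proves conclusion 2.

*Distance.* Let $f$ be a Boolean combination of $h_{q_1},\dots,h_{q_k}$, and put $T=\{q_j:q_j(0)\ne i\}$. Note that $q\notin T$. Positive examples have no outgoing edges, so we only need to consider $w=w_{t,q(t)}$, where $B_{\to_i}[w]=B_\leadsto[w]\cup\{a_i\}$.

If $T$ is empty, all $k$ hypotheses reject both $a_i$ and $w$. Then $f$ labels these points alike, and the added edge makes no difference.

Otherwise, each of the $k$ hypotheses labels $a_i$ and $z_T$ alike, and hence so does $f$. The added edge can then matter only if $w\not\leadsto z_T$. This requires $t$ to be a root of one of the nonzero polynomials $q'-q$ with $q'\in T$, an event of probability zero. This proves conclusion 3.

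*Loss.* Lemma 1, with $M\ge2(n+1)/\epsilon$ and $\tau=\epsilon/2$, gives conclusion 4. ∎

**Proof of Theorem 2.** Let $D$ be the open disc of radius $1/\sqrt2$ about the origin. Let $Q_\theta$ be the unit square centered at the origin whose outer normals have angles $\theta+j\pi/2$. It lies in $D$ except for its four vertices.

Fix $M\ge2$ and put $\psi=\pi/(8M)$. For $i\in[M]$, let $a_i$ have polar angle $4i\psi$ and radius $1/(2\cos\psi)$. Then $a_i\notin Q_\theta$ exactly when $\theta$ is at distance less than $\psi$ from $4i\psi$ modulo $\pi/2$.

Choose a Borel injection $q\mapsto\theta(q)$ on the real polynomials with $q(0)\in[M]$, such that $|\theta(q)-4q(0)\psi|<\psi$. Put $h_q=Q_{\theta(q)}$. These squares are distinct, and $a_j\in h_q$ exactly when $j\ne q(0)$.

For $t\in[1,2]$ and $s\in\mathbb R$, let $w_{t,s}=(2M+t,s)$ and define
$$B_\leadsto[w_{t,s}]=\mathbb R^2\setminus\big(D\cup\{\text{vertices of }h_{q'}:q'(t)=s\}\big).$$
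Different values of $M$ use disjoint strips, so this defines a single surrogate. Points outside the strips have no outgoing edges. The graph $\to_i$ adds edges from the $M$-th strip to $a_i$.

We claim that the unit squares not reached by $w_{t,s}$ under $\leadsto$ are exactly the $h_{q'}$ with $q'(t)=s$. These squares are clearly not reached. Conversely, a square that is not reached lies in the closure of $D$. Its diagonals have length $\sqrt2$, so they are diameters of $D$. The square is thus centered at the origin and shares a vertex with some $h_{q'}$ satisfying $q'(t)=s$. It then equals $h_{q'}$.

It follows that $h_q$ has loss zero on $P_q$ under both $\leadsto$ and $\to_i$, where $i=q(0)$. For a fixed square, the added edge matters at $w_{t,q(t)}$ only if the square is some $h_{q'}$ with $q'(0)\ne i$ and $q'(t)=q(t)$. This holds for only finitely many $t$.

The complement of a square is reached by $w_{t,s}$ under both graphs, since $B_\leadsto[w_{t,s}]$ is unbounded. The graphs also agree on constant classifiers. Hence $\Delta_1^{\rm bool}(\mathcal H)=0$, and Lemma 1 with large $M$ and small $\tau$ gives the loss bound. ∎

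### B.2 Proofs for Section 4

All our learners use the same candidates. Let $\mathcal H$ have VC-dimension at most $d$, where $d\ge 1$. Fix $k$ and $\beta\in(0,1/2]$, and put $m=m(d,\beta)$.

Split the data into samples $S_1$ and $S_2$ of size $n\ge2$ each. Let $X^+$ be the set of points that occur with label $1$ in $S_1$, and let $x_j$ denote the $j$-th point of $S_2$. Define $\hat{\mathcal L}=\hat{\mathcal L}^++\hat{\mathcal L}^-$, where

- $\hat{\mathcal L}^+(f)$ is the fraction of entries of $S_1$ that have label $1$ and are rejected by $f$;
- $\hat{\mathcal L}^-(f)$ is the fraction of entries of $S_2$ that have label $0$ and reach $f$ under $\leadsto$.

For fixed $f$, we have $\mathbb E\,\hat{\mathcal L}(f)=\mathcal L_P^\leadsto(f)$.

Consider a trace $\sigma\in\{h\cap X^+:h\in\mathcal H\}$ and a set $J$ of at most $m$ positions of $S_2$ with label $0$. Suppose that some hypothesis has trace $\sigma$ and misses $B_\leadsto[x_j]$ for all $j\in J$. Select one, called $b_{\sigma,J}$, by a fixed rule that depends only on $X^+$, $\sigma$ and $(x_j)_{j\in J}$. We call these the *base hypotheses*. Let $\mathcal C\subseteq\mathcal H^{\cap k}$ be the finite set of intersections of $k$ base hypotheses, with repetitions allowed.

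**Lemma 2.** *With probability at least $1-\delta$, every $f\in\mathcal C\cup\{\emptyset\}$ satisfies $\mathcal L_P^\leadsto(f)\le\hat{\mathcal L}(f)+\gamma$, where*
$$\gamma=O\Big(\sqrt{\big(k(d+m)\log n+\log(1/\delta)\big)/n}\Big).$$

**Proof.** The events $\{(x,1):x\notin f\}$, for $f\in\mathcal H^{\cap k}\cup\{\emptyset\}$, have at most $(2n+1)^{dk}+1$ traces on $2n$ points. Uniform convergence therefore bounds the contribution of label $1$.

For label $0$, the classifier $\emptyset$ has no loss. We may assume $km<n$, since the claim is otherwise trivial. Condition on $S_1$. A member of $\mathcal C$ is described by $k$ pairs $(\sigma,J)$, and there are at most $(n+1)^{k(d+m)}$ possible descriptions.

Fix a description, and condition on the at most $km$ entries of $S_2$ that it names. This determines whether the description is valid and, if so, the classifier $f$. The other entries remain i.i.d. By Hoeffding's inequality, the contribution of label $0$ to $\mathcal L_P^\leadsto(f)$ exceeds $\hat{\mathcal L}^-(f)+km/n+\xi$ with probability at most $e^{-2n\xi^2}$. A union bound over the descriptions finishes the proof. ∎

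Call a distribution $\mu$ on hypotheses *light on $U$* if $\Pr_{h\sim\mu}[z\in h]\le\beta$ for every $z\in U$.

**Lemma 3.** *Let $K$ be a set of positions of $S_2$ with label $0$, and let $U=\bigcup_{j\in K}B_\leadsto[x_j]$. If $g\in\mathcal H$ misses $U$, then some distribution on the base hypotheses with trace $\sigma=g\cap X^+$ is light on $U$.*

**Proof.** The hypothesis $g$ shows that $b_{\sigma,J}$ exists for every $J\subseteq K$ with $|J|\le m$. If $U$ is empty, we are done. Otherwise, choose a finite $U_0\subseteq U$ that represents every membership pattern of a point of $U$ in these finitely many hypotheses.

Given a distribution $\nu$ on $U_0$, take a net of size at most $m$ as in Appendix A. It is covered by the sets $B_\leadsto[x_j]$, $j\in J$, for some $J\subseteq K$ with $|J|\le m$. Then $b_{\sigma,J}$ misses the net, so $\nu(b_{\sigma,J})\le\beta$.

By the minimax theorem, some distribution on these hypotheses is light on $U_0$, and hence on $U$. ∎

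**Lemma 4.** *Let $(\mu_u)_{u\in\Lambda}$ be finitely many finitely supported distributions, each light on $U$. Let $\mathcal T$ be a family of nonempty subsets of $\Lambda$ with $|\mathcal T||\Lambda|\beta<1$. Then there are hypotheses $h_u\in\operatorname{supp}\mu_u$ for which one of the following holds:*

*(a) for some $T\in\mathcal T$, the intersection $\bigcap_{u\in T}h_u$ misses $U$;*

*(b) for every $T\in\mathcal T$, some point $z_T$ lies in $h_u$ exactly when $u\in T$.*

**Proof.** Suppose that (a) fails for every choice of hypotheses. Draw $h_u\sim\mu_u$ independently. For each $T\in\mathcal T$, select $z_T\in U\cap\bigcap_{u\in T}h_u$ as a function of $(h_u)_{u\in T}$ alone.

For $u\notin T$, the hypothesis $h_u$ is independent of $z_T$, so $\Pr[z_T\in h_u]\le\beta$. By a union bound, with positive probability none of these events occurs. This gives (b). ∎

**Proof of Theorem 3.** Put $\beta=1/((d+2)2^{d+1})$, so that $m=O(d^32^d)$. The learner outputs a minimizer $\hat f$ of $\hat{\mathcal L}$ over $\mathcal C$.

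We first show that $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(g)$ for every $g\in\mathcal H$. Let $K$ contain all positions of $S_2$ with label $0$ that do not reach $g$ under $\leadsto$. Obtain $U$ and a light distribution $\mu$ from Lemma 3.

Apply Lemma 4 with $\Lambda$ the power set of $[d+1]$, with every $\mu_u$ equal to $\mu$, and with
$$\mathcal T=\{T_1,\dots,T_{d+1}\},\qquad T_r=\{Y\subseteq[d+1]:r\in Y\}.$$
In case (b), we would have $z_{T_r}\in h_Y$ exactly when $r\in Y$, so $\mathcal H$ would shatter $d+1$ points. Hence (a) holds.

Since $|T_r|=2^d=k$, we obtain $f\in\mathcal C$ that misses $U$ and satisfies $f\cap X^+=g\cap X^+$. Thus $\hat{\mathcal L}(\hat f)\le\hat{\mathcal L}(f)\le\hat{\mathcal L}(g)$.

Now fix $g$ with $\mathcal L_P^\to(g)\le\mathrm{opt}(\mathcal H)+1/n$. Apply Lemma 2, and Hoeffding's inequality for $g$, each with failure probability $\delta/2$. After adjusting the constant in $\gamma$, inequality (1) gives
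$$\mathcal L_P^\to(\hat f)\le\hat{\mathcal L}(\hat f)+\gamma+\Delta_k\le\hat{\mathcal L}(g)+\gamma+\Delta_k\le\mathcal L_P^\to(g)+2\gamma+2\Delta_k.$$
The theorem follows because $k(d+m)=O(d^34^d)$. ∎

**Proof of Corollary 1.** Both distances are nondecreasing in the order. For $k\ge2^d$, apply Theorem 3. For $k<2^d$, apply Theorem 1 to $\mathcal H_{2^d-1}$. ∎

### B.3 Proofs for Section 5

In both upper bounds, the candidates are built from $\mathcal H'$, and $d\ge1$ bounds the VC-dimension of $\mathcal H$. The resulting sample sizes depend only on $d$, $k$, $N$ and $\epsilon$.

**Proof of Theorem 4(i).** Put $\beta=1/(2N^{k+1})$ and minimize $\hat{\mathcal L}$ over $\mathcal C\cup\{\emptyset\}$. Fix $g\in\mathcal H'$. If $g\cap X^+=\emptyset$, then $\hat{\mathcal L}(\emptyset)\le\hat{\mathcal L}(g)$.

Otherwise, take $U$ and $\mu$ as in the proof of Theorem 3. Apply Lemma 4 with $\Lambda=[N]$, with every $\mu_u$ equal to $\mu$, and with $\mathcal T$ the at most $N^k$ nonempty subsets of size at most $k$. All hypotheses in the support of $\mu$ contain $g\cap X^+$, so case (b) would give a $(k,N)$-fan. Case (a) gives $f\in\mathcal C$ with $\hat{\mathcal L}(f)\le\hat{\mathcal L}(g)$.

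The loss of $\emptyset$ does not depend on the graph, so the last display in the proof of Theorem 3 applies. Taking $\delta=\epsilon/2$ and $n$ large gives the bound in expectation. ∎

**Proof of Theorem 4(ii).** Let $n$ be the sample size, let $p$ be a large prime, and use the finite setting. Take a fan of $p^{n+1}+p^2$ hypotheses with common point $a$. Name $p^{n+1}$ of them $h_q$, by the polynomials over $\mathbb F_p$ of degree at most $n$. Let $\mathcal H'$ consist of these hypotheses and $\emptyset$.

The points $z_{\{u\}}$ of the other $p^2$ hypotheses are distinct and lie in no member of $\mathcal H'$. Choose the $w_{t,s}$ among them, and define the surrogate by (2).

We use two kinds of instance. Each puts mass $1/3$ on $(a,1)$ and mass $2/3$ on examples $(w_{t,s},0)$, with $t$ uniform in $E$.

1. In the first kind, $s=q(t)$ for a fixed $q$, and the true graph equals the surrogate. The distance is zero, and $h_q$ has loss zero.
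2. In the second kind, $s$ is uniform and independent of $t$, and the true graph adds edges from all $w_{t,s}$ to $a$. The classifier $\emptyset$ has loss $1/3$.

To bound the distance in the second kind, fix $k$ members of $\mathcal H'$, and let $T$ index the nonempty ones. These members label $a$ as they label $z_T$, or as they label $w_{t,s}$ if $T$ is empty. The edge to $z_T$ is missing with probability at most $k/p$. Hence $\Delta_k^{\rm bool}(\mathcal H')\le k/p$.

Choose $q$ uniformly in the first kind. Conditioned on the sampled values of $t$ being distinct, the two samples have the same law. Their total variation distance is therefore at most $n^2/p$.

Suppose the learner accepts $a$ with probability $\rho$ in the second kind. Its expected excess loss there is at least $\rho/3$. In the first kind, its expected excess loss averaged over $q$ is at least $(1-\rho-n^2/p)/3$. One of these is at least $1/6-n^2/p$. It remains to take $p\ge\max\{k/\alpha,n^2/\epsilon\}$. ∎

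**Proof of Theorem 5(i).** Put $\beta=1/(2N^{2k+2})$, $\eta=\epsilon/(4N)$ and $\kappa=\alpha+\eta$. The learner has two branches.

1. If some $f\in\mathcal C$ satisfies $\hat{\mathcal L}(f)\le N\kappa+k/n$, output it.
2. Otherwise, output the intersection of all members of
$$V=\{h\in\mathcal H':X^+\subseteq h,\ \hat{\mathcal L}^-(h)\le\kappa\}.$$
If $V$ is empty, this intersection is $\mathcal X$.

We split the expected true loss into three contributions.

*First branch.* By Lemma 2 and (1), this branch contributes at most $N\kappa+k/n+\gamma+\alpha+\delta$.

*Second branch, label $0$.* Let $h^*\in\mathcal H'$ have true loss zero. Then $X^+\subseteq h^*$ almost surely, and $\mathcal L_P^\leadsto(h^*)\le\alpha$. So $h^*\in V$, except with probability $e^{-2n\eta^2}$. When $h^*\in V$, the output is a subset of $h^*$ and has no true loss on label $0$. This contribution is at most $e^{-2n\eta^2}$.

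*Second branch, label $1$.* Fix $S_2$ and a sequence of $n+1$ further examples. Call a position in this sequence *bad* if its label is $1$ and the learner, run with the other $n$ examples as $S_1$, takes the second branch and rejects its point. By exchangeability, the contribution equals the expected number of bad positions divided by $n+1$. We claim that at most $N$ positions are bad.

Suppose that $N+1$ positions are bad, with points $a_0,\dots,a_N$. For each $r$, there is then a hypothesis $g_r\in\mathcal H'$ that rejects $a_r$, accepts the positive examples at all other positions, and satisfies $\hat{\mathcal L}^-(g_r)\le\kappa$. In particular, $a_r$ occurs at no other positive position.

Consider the run that omits $a_0$. In this run, $g_r\cap X^+=X^+\setminus\{a_r\}$ for $r\in[N]$. Let $K$ contain the positions of $S_2$ with label $0$ that reach none of $g_1,\dots,g_N$ under $\leadsto$. At most $N\kappa n$ positions with label $0$ lie outside $K$. Put $U=\bigcup_{j\in K}B_\leadsto[x_j]$.

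For each $r\in[N]$, Lemma 3 gives a distribution $\mu_r$ that is light on $U$ and supported on base hypotheses with trace $X^+\setminus\{a_r\}$. Apply Lemma 4 with $\Lambda=[N]^2$, with $\mu_{(r,j)}=\mu_r$, and with $\mathcal T$ all nonempty subsets of size at most $k$. Case (b) would give a $(k,N)$-trap.

Case (a) therefore gives $f\in\mathcal C$ that misses $U$ and rejects at most $k$ positive entries of $S_1$. Thus $\hat{\mathcal L}(f)\le N\kappa+k/n$, and this run takes the first branch. This contradicts the badness of the omitted position and proves the claim.

In total, the expected loss is at most
$$(N+1)\alpha+N\eta+\delta+\gamma+\frac kn+e^{-2n\eta^2}+\frac N{n+1}.$$
For $\delta=\epsilon/4$ and large $n$, this is at most $(N+1)\alpha+\epsilon$. ∎

**Proof of Theorem 5(ii).** Let $n$ be the sample size, let $p>k+1$ be a large prime, and take a $(k,p^{n+2})$-trap. Index $p$ of its rows, and the corresponding points $a_i$, by $\mathbb F_p$. In row $i$, name $p^n$ hypotheses $h_q$, by the polynomials of degree at most $n$ with $q(0)=i$. These hypotheses form $\mathcal H'$.

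Choose the points $w_{t,s}$ of the finite setting among the points $z_{\{u\}}$ of an unused row. They are distinct and lie in no member of $\mathcal H'$. Define the surrogate by (2), and let $\to_i$ add the edges from all $w_{t,s}$ to $a_i$.

The memberships of $a_i$, $z_T$ and $w_{t,s}$ in the hypotheses $h_q$ are exactly as in the proof of Theorem 1. Hence $h_q$ has loss zero on $(\to_{q(0)},P_q)$.

The distance argument of that proof also applies. For a Boolean combination of $k$ hypotheses, the graphs can disagree at $w_{t,q(t)}$ only if $t$ is a root of one of at most $k$ nonzero polynomials of degree at most $n$. Therefore $\Delta_k^{\rm bool}(\mathcal H')\le kn/(p-1)$.

By Lemma 1 with $\tau=\epsilon/2$, every learner has expected loss at least $1/2-(n+1)/p-\epsilon/2$ on one of these instances. A sufficiently large $p$ gives both required bounds. ∎
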